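# Global Convergence of a Second-Order Augmented Lagrangian Method for Cone-Reducible Programs Under Stratified Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the second-order safeguarded augmented Lagrangian method for problems with $C^2$ data and a constraint $G(x)\in K$, where the closed convex set $K$ is $C^2$-cone reducible at each of its points. This class contains nonlinear, second-order cone and semidefinite programming. We stratify $K$ by the dimension of its normal cones and require one local error bound for each dimension. A feasible accumulation point with this property is shown to be a KKT point at which the weak second-order condition, including the curvature term of $K$, holds for every Lagrange multiplier. Robinson's condition, constant rank and strict complementarity are not assumed. The theorem extends a result of Andreani, Haeser, Prado, Schuverdt and Secchin beyond nonlinear programming, and in nonlinear programming its hypothesis is strictly weaker than their strong error bound. An example shows that the conclusion can fail if just one of our bounds is weakened to a Hölder bound with exponent $1/2$.

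**Keywords** Augmented Lagrangian methods · Second-order optimality conditions · Conic programming · Error bound · Stratification

**Mathematics Subject Classification** 90C46 · 90C30 · 90C22 · 65K05

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad G(x)\in K,\tag{1}$$

where $\mathbb Y$ is a Euclidean space, $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb Y$ are of class $C^2$, and $K\subset\mathbb Y$ is closed, convex and $C^2$-cone reducible at each of its points (Definition 2.1). We write $\Omega=G^{-1}(K)$. Nonlinear programming (NLP) is the case

$$G=(g,h),\qquad K=\mathbb R^p_-\times\{0\}^q.\tag{2}$$

Second-order methods aim at points satisfying the *weak second-order condition* (WSOC). In NLP, the Mangasarian–Fromovitz constraint qualification (MFCQ) does not guarantee WSOC even at minimizers. The analysis of the second-order safeguarded augmented Lagrangian method (SALM) of [2] therefore began with rank assumptions, such as *weak constant rank* (WCR) [6, 7].

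Andreani, Haeser, Prado, Schuverdt and Secchin [4] found an alternative. Their *strong error bound* (strong-EB) asks for the error bound (EB) for $\Omega$ and for a family of equality systems built from the active constraints. They proved that a feasible accumulation point of SALM satisfies WSOC under strong-EB and relaxed quasinormality [4, Corollary 4.1]. They also defined AL2-regularity, which is equivalent to the validity of this conclusion for every objective. Their error bound theorem is a way of certifying it.

Two later results bear on this theorem. Relaxed quasinormality turned out to be equivalent to EB, which is the weakest condition guaranteeing bounded dual sequences [5]; see also [15]. So strong-EB alone suffices. In [3], WSOC for every multiplier is obtained under a rank condition called Strong C-CRSC, which implies strong-EB whenever the critical subspace is nonzero.

All of this concerns NLP. For second-order cone and semidefinite programs, the analyses of penalty-type methods known to us reach WSOC through Robinson's condition and a version of WCR [11, 12, 17, 21]. The proof in [4] does not carry over, because it fixes a set of nearly active constraints along a subsequence. A nonpolyhedral cone can have a continuum of faces, and its curvature can blow up near a point of lower rank.

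We replace active sets by the finitely many sets

$$K_j=\{s\in K\mid \dim N_K(s)\ge j\}$$

and ask for an error bound for each constraint $G(x)\in K_j$ that the point of interest satisfies. We call this *stratified-EB*. Our results are the following.

1. A feasible accumulation point of SALM satisfying stratified-EB is a KKT point, and WSOC holds there for every Lagrange multiplier (Theorem 4.1).
2. In NLP with $\ell$ active inequalities, stratified-EB consists of $\ell+1$ error bounds, while strong-EB has up to $2^\ell+1$. Strong-EB implies stratified-EB (Proposition 5.1). The latter can hold when strong-EB, WCR and Strong C-CRSC all fail (Example 5.1).
3. Stratified-EB can hold for semidefinite programs that violate both Robinson's condition and WCR (Example 5.2).
4. The theorem becomes false if a single bound is only required with exponent $1/2$, even in NLP under MFCQ (Example 5.3).

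From [4] we take the observation that the penalty parameter times the squared distance to a set with an error bound tends to zero. Our main tool is a construction that carries a critical direction from one stratum to the next, together with a vector field that controls the curvature of $K$. Extending Lipschitz vector fields stratum by stratum is an idea from the Lipschitz stratifications of Mostowski and Parusiński [18, 19]. We prove the version that we need. For another use of stratifications in semidefinite programming, see [8].

Section 2 states the method, and Section 3 develops the geometry of reducible sets. Section 4 proves the convergence theorem. Section 5 compares its hypothesis with earlier ones, and Section 6 concludes.

**Notation**

- $\|\cdot\|$ is the Euclidean or the operator norm, and $\mathcal B(x,\delta)$ is an open ball.
- $T_K$ and $N_K$ are the tangent and normal cones.
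- $L_K(s)=T_K(s)\cap -T_K(s)=N_K(s)^\perp$, and $\nu_K(s)=\dim N_K(s)$ is its codimension. These symbols, and $K_j$, are used for any closed convex set.
- $\Pi_K$ is the projection onto $K$, and $R(z)=z-\Pi_K(z)$. Both maps are nonexpansive, and $R$ is the gradient of $\frac12\operatorname{dist}(\cdot,K)^2$.
- $\partial R(z)$ is Clarke's generalized Jacobian, the convex hull of the limits of $DR(z')$ as $z'\to z$ through points of differentiability.
- In NLP, $\mathcal A(x)=\{i\mid g_i(x)=0\}$.

## 2 Background and the Conic Augmented Lagrangian Method

We begin with the class of sets, taken from [9, Section 3.4.4].

**Definition 2.1** A *reduction* of a closed convex set $K$ at $\bar s\in K$ is a pair $(\Xi,C)$ with the following properties:

- $C$ is a pointed closed convex cone in a Euclidean space $\mathbb F$;
- $\Xi:U\to\mathbb F$ is a $C^2$ map on an open neighborhood $U$ of $\bar s$;
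- $\Xi(\bar s)=0$, $D\Xi(\bar s)$ is onto, and $K\cap U=\Xi^{-1}(C)$.

We call $K$ *reducible* if it has a reduction at each of its points.

Polyhedra, second-order cones, semidefinite cones and their finite products are reducible.

Given a reduction, let $P$ be the orthogonal projector onto $\ker D\Xi(\bar s)$ and put $\Phi(s)=(\Xi(s),P(s-\bar s))$. After shrinking $U$, the map $\Phi$ is a $C^2$ diffeomorphism from $U$ onto a product $B'\times B''$ of open balls centered at zero. We may also assume that the first two derivatives of $\Phi$ and $\Phi^{-1}$ are bounded. We call $\Phi$ a *chart*. For $s\in K\cap U$, the change of coordinates rule [20, Exercise 6.7] gives

$$N_K(s)=D\Xi(s)^*N_C(\Xi(s)),\quad L_K(s)=D\Xi(s)^{-1}L_C(\Xi(s)),\quad \nu_K(s)=\nu_C(\Xi(s)).\tag{3}$$

Let $\mathcal L(x,\lambda)=f(x)+\langle\lambda,G(x)\rangle$. A *Lagrange multiplier* at $x^*\in\Omega$ is a vector $\lambda\in N_K(G(x^*))$ with $\nabla_x\mathcal L(x^*,\lambda)=0$. If one exists, $x^*$ is a KKT point.

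Fix a reduction $(\Xi,C)$ at $G(x^*)$ and put $F=\Xi\circ G$. The *critical subspace* is

$$\mathscr C^W(x^*)=\{d\mid DG(x^*)d\in L_K(G(x^*))\}=\ker DF(x^*).$$

Each multiplier has the form $\lambda=D\Xi(G(x^*))^*\zeta$ for a unique $\zeta$. With $w=DG(x^*)d$, define

$$\begin{aligned}Q_\lambda(d)&=d^T\nabla_x^2\mathcal L(x^*,\lambda)d+\langle\zeta,D^2\Xi(G(x^*))[w,w]\rangle\\&=d^T\nabla^2f(x^*)d+\langle\zeta,D^2F(x^*)[d,d]\rangle.\end{aligned}\tag{4}$$

On $\mathscr C^W(x^*)$, the term containing $D^2\Xi$ is the usual curvature, or sigma, term. It does not depend on the reduction and vanishes for polyhedral $K$ [9, Section 3.4.4].

**Definition 2.2** WSOC holds at $x^*$ with the Lagrange multiplier $\lambda$ if $Q_\lambda(d)\ge0$ for all $d\in\mathscr C^W(x^*)$.

The method approximately minimizes

$$\mathcal L_\rho(x,\bar\lambda)=f(x)+\frac\rho2\operatorname{dist}\big(G(x)+\bar\lambda/\rho,K\big)^2.$$

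It is the safeguarded scheme used for conic constraints, as in [16], with a second-order test on the subproblems.

**Algorithm 1** (SALM)

**step 1** Choose a bounded set $\Lambda\subset\mathbb Y$, $\gamma>1$, $r\in(0,1)$, and tolerances $\theta_k>0$, $\eta_k\ge0$ tending to zero. Take $\bar\lambda^1\in\Lambda$ and $\rho_1>0$, and set $k=1$.

**step 2** Find $x^k$ such that, with $z^k=G(x^k)+\bar\lambda^k/\rho_k$, $s^k=\Pi_K(z^k)$ and $\lambda^k=\rho_kR(z^k)$,

$$\|\nabla_x\mathcal L(x^k,\lambda^k)\|\le\theta_k,\tag{5}$$

and such that for each $d\in\mathbb R^n$ there are $\hat z$ with $\|\hat z-z^k\|\le\eta_k/\rho_k$ and $V\in\partial R(\hat z)$ satisfying

$$d^T\nabla_x^2\mathcal L(x^k,\lambda^k)d+\rho_k\langle V\,DG(x^k)d,DG(x^k)d\rangle\ge-\theta_k\|d\|^2.\tag{6}$$

**step 3** If $k=1$ or $\|G(x^k)-s^k\|\le r\|G(x^{k-1})-s^{k-1}\|$, set $\rho_{k+1}=\rho_k$. Otherwise take $\rho_{k+1}\ge\gamma\rho_k$. Any fixed norm may be used in this test.

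**step 4** Choose $\bar\lambda^{k+1}\in\Lambda$, increase $k$ by one, and go to step 2.

**Remark 2.1** If one pair $(\hat z,V)$ is used for all $d$, then (6) is an eigenvalue test. This is the situation in [4, Algorithm 1]. In case (2), obtain $\hat z$ by setting to zero the inequality components of $z^k$ that lie in $[-\eta_k/\rho_k,0)$. Let $V$ be diagonal, with entry $0$ for the inequalities with $\hat z_i<0$ and entry $1$ elsewhere. Then (6) is the test of [4]. So every run of that algorithm is a run of Algorithm 1, with $\sqrt p\,\eta_k$ in place of $\eta_k$.

**Remark 2.2** Step 2 has a solution if $f$ is bounded below. Let $\bar x$ minimize $\mathcal L_{\rho_k}(\cdot,\bar\lambda^k)$ up to $\theta_k/2$, and let $x^k$ minimize $\mathcal L_{\rho_k}(\cdot,\bar\lambda^k)+\frac{\theta_k}2\|\cdot-\bar x\|^2$. Then $\|x^k-\bar x\|\le1$, which gives (5). At a minimizer of a $C^{1,1}$ function, each direction has nonnegative curvature for some generalized Hessian [14, Theorem 3.1]. With the chain rule [10, Section 2.6], this gives (6) for $\hat z=z^k$.

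We use only the following properties of the iterates, named as in [4].

**Definition 2.3** A sequence $x^k\to x^*\in\Omega$ is an *AL-AKKT2 sequence* if it satisfies step 2 with $\{\bar\lambda^k\}$ bounded, $\inf_k\rho_k>0$, $\theta_k\to0$, $\eta_k\to0$, and $G(x^k)-s^k\to0$.

**Lemma 2.1** *Every subsequence of SALM iterates that converges to a feasible point is an AL-AKKT2 sequence.*

*Proof* Only $G(x^k)-s^k\to0$ needs proof. If $\{\rho_k\}$ is bounded, the test in step 3 succeeds for all large $k$, and the claim follows from $r<1$. Otherwise $\rho_k\to\infty$. Then $z^k\to G(x^*)\in K$ along the subsequence, and hence $s^k\to G(x^*)$. □

## 3 Strata and Tangent Fields of Reducible Sets

The results of this section involve only the set $K$. The first shows that reducibility passes to the reduced cone, which will allow an induction.

**Lemma 3.1** *Let $K$ be reducible, let $(\Xi,C)$ be a reduction at $\bar s$ with chart $\Phi$, and put $m=\dim\mathbb F$.*

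*(a) We have $\nu_K(\bar s)=m$ and $C_m=\{0\}$. The set $K_m\cap U=\Xi^{-1}(0)$ is a $C^2$ manifold with tangent space $L_K(\bar s)$ at $\bar s$. All the sets $K_j$ are closed.*

*(b) The cone $C$ is reducible, and $C_0,\dots,C_m$ are closed cones, not necessarily convex.*

*(c) There is $M>0$ such that, for $s\in\mathbb Y$ near $\bar s$ and $0\le j\le m$,*

$$M^{-1}\operatorname{dist}(\Xi(s),C_j)\le\operatorname{dist}(s,K_j)\le M\operatorname{dist}(\Xi(s),C_j).$$

*Proof* (a) Pointedness gives $L_C(0)=\{0\}$, so $\nu_C(0)=m$. If $c\in C\setminus\{0\}$, then $c\in L_C(c)$, so $\nu_C(c)<m$. By (3), $\nu_K\le m$ on $K\cap U$, with equality exactly on $\Xi^{-1}(0)$. This is a manifold with tangent space $\ker D\Xi(\bar s)=L_K(\bar s)$. Since $\bar s$ is arbitrary, $\nu_K$ is upper semicontinuous on $K$, so each $K_j$ is closed.

(b) Let $c\in C\cap B'$ and $s=\Phi^{-1}(c,0)$. Take a reduction $(\Xi',C')$ of $K$ at $s$ and put $\Psi(e)=\Xi'(\Phi^{-1}(e,0))$. Then $\Psi(c)=0$, and a point $e$ near $c$ lies in $C$ exactly when $\Psi(e)\in C'$. The map $D\Xi'(s)D\Phi(s)^{-1}$ is onto. It vanishes on vectors $(0,b)$, because

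$$D\Phi(s)^{-1}(0,b)\in\ker D\Xi(s)\subset L_K(s)=\ker D\Xi'(s).$$

Hence $D\Psi(c)$ is onto, and $(\Psi,C')$ is a reduction of $C$ at $c$. Scaling gives reductions at all other points of $C$. The sets $C_j$ are closed by (a), and they are cones because $T_C(tc)=T_C(c)$ for $t>0$.

(c) The chart is bi-Lipschitz near $\bar s$ and maps $K_j\cap U$ onto $(C_j\cap B')\times B''$. Since $\bar s\in K_j$ and $0\in C_j$, the nearest points that define the two distances tend to $\bar s$ and $0$ as $s\to\bar s$. So they stay in the chart, and the estimate follows. □

**Definition 3.1** Let $C\subset\mathbb F$ be a pointed reducible cone. A *tangent field* of $C$ is a $C^1$ map $a:\mathbb F\to\mathbb F$ such that $\operatorname{lip}a:=\sup\|Da\|<\infty$ and $a(c)\in L_C(c)$ for every $c\in C$.

Tangent fields form a vector space. They vanish at the origin, so $\|a(c)\|\le(\operatorname{lip}a)\|c\|$. For the semidefinite cone, the maps $X\mapsto BX+XB^T$ are examples.

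For $c\in C\setminus\{0\}$, put

$$\Delta_C(c)=\operatorname{dist}(c,C_{\nu_C(c)+1}).$$

By Lemma 3.1, $0<\Delta_C(c)\le\|c\|$, and $\Delta_C$ is positively homogeneous. The next lemma shows that this distance controls the cost of extending a vector to a tangent field.

**Lemma 3.2** *Let $C\subset\mathbb F$ be a pointed reducible cone. There is $\beta>0$ such that, for all $c\in C\setminus\{0\}$ and $w\in L_C(c)$, some tangent field $a$ satisfies*

$$a(c)=w,\qquad\operatorname{lip}a\le\beta\|w\|/\Delta_C(c).\tag{7}$$

*Proof* We use induction on $\dim\mathbb F$. In dimension zero there is nothing to prove.

Fix a unit vector $\bar c\in C$. Take a reduction $(\Psi,C')$ of $C$ at $\bar c$, with chart $\Phi=(\Psi,P(\cdot-\bar c))$ on $U$. By Lemma 3.1, $C'$ is a pointed reducible cone in a space of dimension $\nu_C(\bar c)<\dim\mathbb F$. Choose a smooth function $\chi$ with compact support in $U$ that equals $1$ on an open neighborhood $W$ of $\bar c$. Shrink $W$ so that Lemma 3.1(c) holds on it.

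Let $c\in C\cap W$ be a unit vector and let $w\in L_C(c)$. The constants $M_i$ below do not depend on $c$ or $w$. Put $c'=\Psi(c)$ and $w'=D\Psi(c)w\in L_{C'}(c')$.

If $c'=0$, then $w'=0$ and we take $a'=0$. Otherwise, (3) and Lemma 3.1(c) give $\Delta_C(c)\le M_1\Delta_{C'}(c')$, and we apply the induction hypothesis to $C'$. In both cases we obtain a tangent field $a'$ of $C'$ with

$$a'(c')=w',\qquad\operatorname{lip}a'\le M_2\|w\|/\Delta_C(c).$$

Define

$$a(e)=\chi(e)\,D\Phi(e)^{-1}\big(a'(\Psi(e)),Pw\big)\quad(e\in U),$$

and $a=0$ outside $U$. This map is $C^1$, and $a(c)=w$. For $e\in C\cap U$ we have $D\Psi(e)a(e)=\chi(e)a'(\Psi(e))\in L_{C'}(\Psi(e))$, so $a(e)\in L_C(e)$ by (3). The product rule and $a'(0)=0$ give $\operatorname{lip}a\le M_3(\operatorname{lip}a'+\|w\|)$. Since $\Delta_C(c)\le1$, this proves (7) for the unit vectors of $C\cap W$.

Finitely many such sets $W$ cover the unit vectors of $C$, so one constant $\beta$ works for all of them. Finally, let $c=t\hat c$ with $t>0$ and $\|\hat c\|=1$. If $\hat a$ satisfies (7) for $(\hat c,w)$, then $a(e)=\hat a(e/t)$ satisfies it for $(c,w)$. □

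Tangent fields give an upper bound for the penalty term in (6), without any formula for $\Pi_K$.

**Lemma 3.3** *Let $(\Xi,C)$ be a reduction of $K$ at $\bar s$, with chart $\Phi$ on $U$, and let $a$ be a tangent field of $C$. Let $z,w\in\mathbb Y$ with $s=\Pi_K(z)\in U$. Put $c=\Xi(s)$, write $R(z)=D\Xi(s)^*\omega$, and set $v=D\Phi(s)^{-1}(a(c),Pw)$. Then every $V\in\partial R(z)$ satisfies*

$$\langle Vw,w\rangle\le\|w-v\|^2+\big\langle\omega,\,D^2\Xi(s)[v,v]-Da(c)a(c)\big\rangle.\tag{8}$$

*Moreover, for a constant $M$ depending only on the chart,*

$$\|w-v\|\le M\|D\Xi(s)w-a(c)\|.\tag{9}$$

*Proof* Since $R(z)\in N_K(s)$, the vector $\omega$ exists by (3), and it is unique. Estimate (9) follows from $D\Phi(s)(w-v)=(D\Xi(s)w-a(c),0)$.

Let $c(t)$ solve $\dot c=a(c)$ with $c(0)=c$, and put $\phi(t)=\frac12\operatorname{dist}(c(t),C)^2$. The vector $a(\Pi_Cc(t))$ is orthogonal to $N_C(\Pi_Cc(t))$. Therefore

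$$|\dot\phi(t)|=\big|\langle c(t)-\Pi_Cc(t),\,a(c(t))-a(\Pi_Cc(t))\rangle\big|\le2(\operatorname{lip}a)\phi(t).$$

Gronwall's inequality gives $c(t)\in C$ for all real $t$. Hence, for small $|t|$,

$$\xi(t)=\Phi^{-1}\big(c(t),P(s-\bar s)+tPw\big)$$

is a $C^2$ curve in $K$ with $\xi(0)=s$ and $\dot\xi(0)=v$. Differentiating $\Xi(\xi(t))=c(t)$ twice yields

$$D\Xi(s)\ddot\xi(0)=Da(c)a(c)-D^2\Xi(s)[v,v].$$

Suppose that $R$ is differentiable at $z$. The function

$$\psi(t)=\tfrac12\|z+tw-\xi(t)\|^2-\tfrac12\operatorname{dist}(z+tw,K)^2$$

is nonnegative, vanishes at $0$, and is twice differentiable there. Thus

$$0\le\ddot\psi(0)=\|w-v\|^2-\langle R(z),\ddot\xi(0)\rangle-\langle DR(z)w,w\rangle,$$

which is (8) for $V=DR(z)$.

For fixed $a$ and $w$, the right side of (8) is continuous in $z$ on the open set $\Pi_K^{-1}(U)$. The left side is linear in $V$. Taking limits and convex combinations proves (8) in general. □

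## 4 Convergence of SALM Under Stratified Error Bounds

Fix $x^*\in\Omega$ and a reduction $(\Xi,C)$ of $K$ at $G(x^*)$. Put $F=\Xi\circ G$, $m=\nu_K(G(x^*))$ and $\Omega_j=G^{-1}(K_j)$. These sets are closed, and

$$x^*\in\Omega_m\subset\dots\subset\Omega_1\subset\Omega_0=\Omega.$$

**Definition 4.1** The *stratified error bound* (stratified-EB) holds at $x^*$ if there are $\kappa,\delta>0$ such that

$$\operatorname{dist}(x,\Omega_j)\le\kappa\operatorname{dist}(G(x),K_j)\quad\text{for all }x\in\mathcal B(x^*,\delta),\ j=0,\dots,m.\tag{10}$$

The bound for $j=0$ is EB.

By Lemma 3.1(c), after changing $\kappa$ and $\delta$, each bound in (10) is equivalent to

$$\operatorname{dist}(x,\Omega_j)\le\kappa\operatorname{dist}(F(x),C_j)\quad\text{for all }x\in\mathcal B(x^*,\delta).\tag{11}$$

Also, $\Omega_j$ coincides with $F^{-1}(C_j)$ near $x^*$, by (3).

**Remark 4.1** Given EB, it is enough to check (10) at feasible points. Indeed, a projection $y$ of $x$ onto $\Omega$ satisfies $\|x-y\|\le\kappa\operatorname{dist}(G(x),K_j)$, and both sides of (10) are locally Lipschitz in $x$.

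In NLP, $\nu_K(G(y))=q+|\mathcal A(y)|$. So stratified-EB means EB together with the following property for $i\le|\mathcal A(x^*)|$. If $i$ inequalities have slack at most $\varepsilon$ at a feasible point near $x^*$, then some feasible point within distance $O(\varepsilon)$ has at least $i$ active inequalities.

We first bound the dual sequence. For NLP this is known from [5], and we include the short proof for convex $K$.

**Lemma 4.1** *If EB holds at $x^*$, then $\{\lambda^k\}$ is bounded along every AL-AKKT2 sequence converging to $x^*$.*

*Proof* Put $b^k=R(G(x^k))$, so that $b^k\to0$. Since $R$ is nonexpansive, $\|\lambda^k-\rho_kb^k\|\le\|\bar\lambda^k\|$. By (5), the sequence $\rho_kDG(x^k)^*b^k$ is therefore bounded.

Let $y^k$ be a projection of $x^k$ onto $\Omega$. Then $\|x^k-y^k\|\le\kappa\|b^k\|$ for large $k$. Using $b^k\in N_K(\Pi_KG(x^k))$ and then Taylor's formula, we get

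$$\|b^k\|^2\le\langle b^k,G(x^k)-G(y^k)\rangle\le\kappa\|DG(x^k)^*b^k\|\,\|b^k\|+O(\|b^k\|^3).$$

Hence $\|b^k\|\le2\kappa\|DG(x^k)^*b^k\|$ for large $k$. It follows that $\{\rho_kb^k\}$ and $\{\lambda^k\}$ are bounded. □

For an AL-AKKT2 sequence, put $\varepsilon_k=\|G(x^k)-s^k\|+\eta_k/\rho_k$. Then $\varepsilon_k\to0$ and $\rho_k\varepsilon_k=\|\lambda^k-\bar\lambda^k\|+\eta_k$. Consequently, if $\{\lambda^k\}$ is bounded,

$$\rho_k\varepsilon_k^2\to0.\tag{12}$$

This holds whether or not the penalty parameters are bounded. The next result describes the directions along which we can pass to the limit in (6).

**Proposition 4.1** *Let $x^k\to x^*$ be an AL-AKKT2 sequence with $\lambda^k\to\lambda$. Then $\lambda$ is a Lagrange multiplier at $x^*$. Let $d\in\mathscr C^W(x^*)$, and suppose that there are $d^k\to d$ and tangent fields $a_k$ of $C$ with*

$$\sup_k\operatorname{lip}a_k<\infty,\qquad\rho_k\|DF(x^k)d^k-a_k(F(x^k))\|^2\to0.\tag{13}$$

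*Then $Q_\lambda(d)\ge0$.*

*Proof* We have $\lambda^k\in N_K(s^k)$ and $s^k\to G(x^*)$. The graph of $N_K$ is closed, so (5) shows that $\lambda$ is a multiplier. Write $\lambda=D\Xi(G(x^*))^*\zeta$.

Let $(\hat z^k,V_k)$ satisfy (6) for $d^k$, and put $\hat s^k=\Pi_K(\hat z^k)$. Nonexpansiveness gives

$$\|\hat s^k-G(x^k)\|\le\varepsilon_k,\qquad\|\rho_kR(\hat z^k)-\lambda^k\|\le\eta_k.$$

For large $k$, apply Lemma 3.3 to $\hat z^k$, $a_k$ and $w^k=DG(x^k)d^k$. Denote the resulting vectors by $c^k$, $\omega^k$ and $v^k$. Then $c^k\to0$. Also $\rho_k\omega^k\to\zeta$, because $D\Xi(G(x^*))^*$ is injective.

The maps $\Xi$ and $D\Xi$ are Lipschitz near $G(x^*)$, and the $a_k$ are uniformly Lipschitz. So (9) gives

$$\|w^k-v^k\|\le M\|DF(x^k)d^k-a_k(F(x^k))\|+O(\varepsilon_k).$$

By (12) and (13), $\rho_k\|w^k-v^k\|^2\to0$. Since $\inf_k\rho_k>0$, it follows that $v^k\to DG(x^*)d$. Furthermore,

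$$\|Da_k(c^k)a_k(c^k)\|\le(\operatorname{lip}a_k)^2\|c^k\|\to0.$$

Combining (6) and (8), we obtain

$$\begin{aligned}-\theta_k\|d^k\|^2\le{}&(d^k)^T\nabla_x^2\mathcal L(x^k,\lambda^k)d^k+\rho_k\|w^k-v^k\|^2\\&+\big\langle\rho_k\omega^k,\,D^2\Xi(\hat s^k)[v^k,v^k]-Da_k(c^k)a_k(c^k)\big\rangle.\end{aligned}$$

The left side tends to $0$ and the right side tends to $Q_\lambda(d)$. □

It remains to construct $d^k$ and $a_k$. We start by linearizing the error bounds.

**Lemma 4.2** *Assume (11) for $j=0,\dots,m$, with $G(\mathcal B(x^*,\delta))\subset U$. Let $y\in\Omega\cap\mathcal B(x^*,\delta)$ and $c=F(y)$. For each $d\in\mathbb R^n$ there is $d'$ such that*

$$DF(y)d'\in L_C(c),\qquad\|d'-d\|\le\kappa\operatorname{dist}(DF(y)d,L_C(c)).$$

*Proof* Put $j=\nu_C(c)$. By Lemma 3.1(a), applied to $C$, the set $C_j$ is a manifold near $c$ with tangent space $L_C(c)$. Hence, as $t\downarrow0$,

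$$\operatorname{dist}(F(y+td),C_j)\le t\operatorname{dist}(DF(y)d,L_C(c))+o(t).$$

Let $y+td_t$ be a projection of $y+td$ onto $\Omega_j$. By (11), the vectors $d_t$ have an accumulation point $d'$ as $t\downarrow0$, and $d'$ satisfies the stated estimate. Since $F(y+td_t)\in C_j$, the vector $DF(y)d'$ is tangent to $C_j$ at $c$. □

The following proposition is the central step. In its proof, one error bound corrects the direction on a stratum. The bound for the next stratum shows that this correction is at most a constant times the denominator in (7).

**Proposition 4.2** *Assume stratified-EB at $x^*$, and let $d\in\mathscr C^W(x^*)$ be a unit vector. There is $\beta_0>0$ such that each $y\in\Omega$ near $x^*$ admits a vector $d_y$ and a tangent field $a_y$ of $C$ with*

$$DF(y)d_y=a_y(F(y)),\qquad\|d_y-d\|\le\beta_0\|y-x^*\|,\qquad\operatorname{lip}a_y\le\beta_0.\tag{14}$$

*Proof* Take $\delta\le1$ as in Lemma 4.2, small enough that $F$ and $DF$ have a common Lipschitz constant $M$ on $\mathcal B(x^*,\delta)$. We prove the following claim for $j=m,m-1,\dots,0$: there is $\beta_j$ such that (14), with $\beta_j$ in place of $\beta_0$, can be satisfied at every $y\in\Omega_j\cap\mathcal B(x^*,2^{j-m}\delta)$.

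For $j=m$ we have $F(y)=0$ and $L_C(0)=\{0\}$. Since $DF(x^*)d=0$, Lemma 4.2 gives $d_y\in\ker DF(y)$ with

$$\|d_y-d\|\le\kappa\|DF(y)d\|\le\kappa M\|y-x^*\|.$$

We take $a_y=0$.

Let $j<m$ and assume the claim for $j+1$. Points of $\Omega_{j+1}$ are already covered. So let $y\in\Omega_j\setminus\Omega_{j+1}$ lie in $\mathcal B(x^*,2^{j-m}\delta)$. Then $c=F(y)$ is nonzero and $\nu_C(c)=j$. Let $y'$ be a projection of $y$ onto $\Omega_{j+1}$ and put $\tau=\|y-y'\|$. From $x^*\in\Omega_{j+1}$ and (11) we get

$$\tau\le\|y-x^*\|,\qquad\tau\le\kappa\Delta_C(c).\tag{15}$$

In particular $\|y'-x^*\|\le2\|y-x^*\|$, so the induction hypothesis provides $d_{y'}$ and $a_{y'}$. We have $\|d_{y'}\|\le1+\beta_{j+1}$ and $DF(y')d_{y'}=a_{y'}(F(y'))$. Therefore

$$\|DF(y)d_{y'}-a_{y'}(c)\|\le M_1\tau,\qquad\text{where } M_1=M(1+2\beta_{j+1}).$$

Since $a_{y'}(c)\in L_C(c)$, Lemma 4.2 gives $d_y$ with $DF(y)d_y\in L_C(c)$ and $\|d_y-d_{y'}\|\le\kappa M_1\tau$. The vector $w=DF(y)d_y-a_{y'}(c)$ lies in $L_C(c)$, and

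$$\|w\|\le(1+\kappa M)M_1\tau.$$

By Lemma 3.2 and (15), there is a tangent field $a$ with $a(c)=w$ and $\operatorname{lip}a\le\beta\kappa(1+\kappa M)M_1$.

Set $a_y=a_{y'}+a$. Then $a_y(c)=DF(y)d_y$, and

$$\operatorname{lip}a_y\le\beta_{j+1}+\beta\kappa(1+\kappa M)M_1,\qquad\|d_y-d\|\le(\kappa M_1+2\beta_{j+1})\|y-x^*\|.$$

These constants do not depend on $y$, so the claim holds for $j$. □

We can now prove the main result.

**Theorem 4.1** *Let $f$ and $G$ be $C^2$ and let $K$ be reducible. Suppose that stratified-EB holds at $x^*\in\Omega$. Let $x^k\to x^*$ be a subsequence of SALM iterates or, more generally, an AL-AKKT2 sequence. Then:*

*(a) $\{\lambda^k\}$ is bounded, and its accumulation points are Lagrange multipliers at $x^*$;*

*(b) the restriction of $Q_\lambda$ to $\mathscr C^W(x^*)$ is the same for all Lagrange multipliers $\lambda$ at $x^*$;*

*(c) WSOC holds at $x^*$ with every Lagrange multiplier.*

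*Proof* Part (a) follows from Lemmas 2.1 and 4.1 and the first assertion of Proposition 4.1.

For (b), let $d\in\mathscr C^W(x^*)$. Then $F(x^*+td)=O(t^2)$. By (11) with $j=m$, there are points $x(t)=x^*+td+O(t^2)$ with $F(x(t))=0$. Let $\zeta$ and $\zeta'$ correspond to two multipliers. The function $\langle\zeta-\zeta',F\rangle$ has zero value and zero gradient at $x^*$, so

$$0=\langle\zeta-\zeta',F(x(t))\rangle=\tfrac{t^2}2\langle\zeta-\zeta',D^2F(x^*)[d,d]\rangle+o(t^2).$$

By (4), the two forms agree at $d$. Arguments of this kind appear for NLP in [1, 3].

For (c), pass to a subsequence with $\lambda^k\to\lambda$, and let $d\in\mathscr C^W(x^*)$ be a unit vector. Let $y^k$ be a projection of $x^k$ onto $\Omega$. By EB, for large $k$,

$$\|x^k-y^k\|\le\kappa\|G(x^k)-s^k\|\le\kappa\varepsilon_k.$$

Take $d^k=d_{y^k}$ and $a_k=a_{y^k}$ from Proposition 4.2. Then $d^k\to d$ and $\operatorname{lip}a_k\le\beta_0$. The equality in (14) gives

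$$\|DF(x^k)d^k-a_k(F(x^k))\|=O(\|x^k-y^k\|)=O(\varepsilon_k).$$

So (13) follows from (12), and Proposition 4.1 yields $Q_\lambda(d)\ge0$. Part (b) extends this to every multiplier. □

For semidefinite programs, the theorem can be stated in terms of eigenvalues.

**Corollary 4.1** *Consider minimizing $f(x)$ subject to $h(x)=0$ and $X(x)\succeq0$, with $C^2$ data. Let $x^*$ be a feasible accumulation point of SALM at which EB holds. Write $\sigma_i(y)$ for the $i$-th smallest eigenvalue of $X(y)$. Suppose that there is $\kappa$ such that, for each $1\le i\le\dim\ker X(x^*)$ and each feasible $y$ near $x^*$, some feasible $y'$ satisfies*

$$\dim\ker X(y')\ge i,\qquad\|y-y'\|\le\kappa\,\sigma_i(y).$$

*Then $x^*$ is a KKT point. Let $(\mu,W)$, with $W\succeq0$, be any KKT multiplier pair, and let the columns of $E$ span $\ker X(x^*)$. Then*

$$d^T\nabla^2\big(f+\mu^Th-\langle W,X\rangle\big)(x^*)\,d+2\langle W,HX(x^*)^\dagger H\rangle\ge0$$

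*whenever $Dh(x^*)d=0$ and $H=DX(x^*)d$ satisfies $E^THE=0$.*

*Proof* At a matrix with an $i$-dimensional kernel, the normal cone to the semidefinite cone has dimension $i(i+1)/2$. For feasible $y$, the distance from $X(y)$ to the semidefinite matrices with kernel dimension at least $i$ is at least $\sigma_i(y)$. By Remark 4.1, stratified-EB holds. Apply Theorem 4.1 and evaluate (4) with the Schur complement as reduction. □

**Remark 4.2** Proposition 4.1 also contains the constant rank argument. If $DF$ has constant rank near $x^*$, take $a_k=0$ and let $d^k$ be the projection of $d$ onto $\ker DF(x^k)$. Thus EB and this rank condition give WSOC with every accumulation point of $\{\lambda^k\}$, for any reducible $K$.

It follows that stratified-EB is not necessary for the conclusion. For $g(x)=(-x_1,-x_2,-x_2-x_1^2)$, EB and constant rank hold at the origin, while the points $(t,0)$ with $t\downarrow0$ violate (10) for $j=2$.

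## 5 Relations With Other Constraint Qualifications

We first compare our hypothesis with that of [4], in case (2). Let $\mathcal A_{=0}$ index the inequalities that vanish at all feasible points near $x^*$, and put $Z_{\mathcal A}=\{x\mid g_{\mathcal A}(x)=0,\ h(x)=0\}$. Strong-EB [4, Definition 4.2] requires EB and, for some $L>0$,

$$\operatorname{dist}(x,Z_{\mathcal A})\le L\big(\|g_{\mathcal A}(x)\|+\|h(x)\|\big)$$

for all $x$ near $x^*$ and all $\mathcal A$ with $\mathcal A_{=0}\subset\mathcal A\subset\mathcal A(x^*)$.

**Proposition 5.1** *In NLP, strong-EB implies stratified-EB.*

*Proof* By Remark 4.1, it suffices to consider a feasible $y$ near $x^*$ and $j=q+i$ with $1\le i\le|\mathcal A(x^*)|$. Let $\mathcal A$ consist of $\mathcal A_{=0}$ and the indexes of the $i$ smallest slacks at $y$. Then $\mathcal A\subset\mathcal A(x^*)$ and $\|g_{\mathcal A}(y)\|=\operatorname{dist}(G(y),K_j)$.

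Let $y'$ be a projection of $y$ onto $Z_{\mathcal A}$. We have $\|y'-y\|\le L\|g_{\mathcal A}(y)\|$. Also $\|y'-y\|\le\|y-x^*\|$, so the constraints inactive at $x^*$ remain inactive at $y'$. If $y'$ is feasible, then $y'\in\Omega_j$ and we are done.

Otherwise, some $l\in\mathcal A(x^*)\setminus\mathcal A$ has $g_l(y')>0\ge g_l(y)$. With $M$ a local Lipschitz constant of $g$, this gives $|g_l(y)|\le ML\|g_{\mathcal A}(y)\|$. Add $l$ to $\mathcal A$ and project $y$ again. Each addition multiplies $\|g_{\mathcal A}(y)\|$ by at most $1+ML$, and there are at most $p$ additions. Hence

$$\operatorname{dist}(y,\Omega_j)\le L(1+ML)^p\operatorname{dist}(G(y),K_j).\qquad\square$$

So Theorem 4.1 contains the error bound convergence theorem of [4]. The next criterion reduces stratified-EB to one error bound and a condition on $DF(x^*)$. It is in the spirit of Gfrerer's directional conditions for metric subregularity [13].

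**Proposition 5.2** *Put $A=DF(x^*)$. Suppose that (10) holds for $j=m$ and that*

$$\operatorname{Im}A+L_C(c)=\mathbb F\quad\text{for every nonzero }c\in C\cap\operatorname{Im}A.\tag{16}$$

*Then stratified-EB holds at $x^*$.*

*Proof* Otherwise there are $j<m$ and $x^k\to x^*$ with

$$\operatorname{dist}(x^k,\Omega_j)>k\operatorname{dist}(F(x^k),C_j).\tag{17}$$

Let $y^k$ be a projection of $x^k$ onto $\Omega_m$. Put $t_k=\|x^k-y^k\|\ge\operatorname{dist}(x^k,\Omega_j)>0$ and $v^k=(x^k-y^k)/t_k$. We may assume that $v^k\to v$. Since $F(y^k)=0$, the maps $F_k(u)=F(y^k+t_ku)/t_k$ converge to $A$ in $C^1$ on bounded sets.

The bound for $j=m$ gives $\kappa\|F_k(v^k)\|\ge1$, and (17) gives $\operatorname{dist}(F_k(v^k),C_j)<1/k$. Hence $c=Av$ is a nonzero point of $C_j$.

Let $(\Psi,C')$ be a reduction of $C$ at $c$. Since $\ker D\Psi(c)=L_C(c)$, condition (16) shows that $D\Psi(c)A$ has a right inverse $S$. Let $e^k$ be a projection of $\Psi(F_k(v^k))$ onto $C'_j$, and let $\alpha_k\to0$ be the distance between these two points. For large $k$, the map

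$$b\mapsto b+e^k-\Psi(F_k(v^k+Sb))$$

is $\frac12$-Lipschitz on the closed ball of radius $2\alpha_k$ about zero and maps that ball into itself. Its fixed point $b^k$ satisfies $F_k(v^k+Sb^k)\in C_j$, that is, $x^k+t_kSb^k\in\Omega_j$. By Lemma 3.1(c),

$$\operatorname{dist}(x^k,\Omega_j)\le2\|S\|t_k\alpha_k\le Mt_k\operatorname{dist}(F_k(v^k),C_j)=M\operatorname{dist}(F(x^k),C_j)$$

for a constant $M$. This contradicts (17). □

In the following examples $x^*=0$, $G(0)=0$, and the reduction is the identity. The first shows that the converse of Proposition 5.1 is false.

**Example 5.1** For $x=(u,v_0,v_1,v_2,v_3)$, consider the perturbed cone over a cube

$$v_1-v_0-uv_3\le0,\quad-v_1-v_0\le0,\quad\pm v_2-v_0\le0,\quad\pm v_3-v_0\le0.$$

Here $g(x)=A(u)v$ with $A(0)$ injective. So $\|v\|\le\kappa\|g(x)\|$ near the origin, which is (10) for $j=m$. If $A(0)v\le0$ and $v\ne0$, then $v_0>0$. At most one inequality from each pair is then active, and the corresponding rows are linearly independent. Thus (16) holds, and so does stratified-EB.

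There are strictly feasible points arbitrarily near the origin, so $\mathcal A_{=0}=\emptyset$. For the first four constraints,

$$Z_{\mathcal A}=\{v_0=v_1=v_2=0,\ uv_3=0\}.$$

The point $(t,0,0,0,t)$ has residual $t^2$ and distance $|t|$ from this set, so strong-EB fails. The Jacobian has rank $4$ at the origin and rank $5$ at $(0,0,0,0,t)$ for $t\ne0$, so WCR fails. The critical subspace is the $u$-axis, so Strong C-CRSC also fails, by the implication from [3] recalled in the introduction.

The second example lies outside the conic theory based on Robinson's condition and WCR.

**Example 5.2** For $x=(u,v_1,v_2,v_3)$, consider

$$X(x)=\begin{pmatrix}v_1&uv_1\\uv_1&v_2\end{pmatrix}\succeq0,\qquad v_3=0,\qquad v_3\mathrm e^u=0.$$

The equalities are modeled on [4, Example 4.1].

Take the matrix constraint alone first. The inequality $\|(v_1,v_2)\|\le\|X(x)\|$ gives (10) for $j=m$. The image of $DX(0)$ is the space of diagonal matrices. At a nonzero diagonal matrix $c\succeq0$, the space $L_C(c)$ is either the whole space or is defined by the vanishing of one diagonal entry. So (16) holds, and the matrix constraint satisfies stratified-EB. The equalities are met by setting $v_3=0$, which does not change $X$. Hence the full system satisfies stratified-EB.

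Robinson's condition fails because the equality gradients coincide at the origin. WCR fails because $DG$ has rank $3$ at the origin and rank $4$ at $(0,t,0,0)$ for $t\ne0$. The critical subspace is again the $u$-axis.

A face-by-face translation of strong-EB would miss this example as well. Requiring $X(x)$ to lie in the span of the face generated by $\operatorname{diag}(1,0)$ gives $uv_1=v_2=0$, a system with no error bound at the origin.

The last example shows that the intermediate bounds matter.

**Example 5.3** For $x=(u,v_1,v_2)$, minimize $f(x)=-v_2-u^2$ subject to

$$g(x)=(-v_1,\ v_2-uv_1,\ v_2+uv_1)\le0.$$

MFCQ holds at the origin, so (10) holds for $j=0$. It holds for $j=3$ because $\|(v_1,v_2)\|\le\|g(x)\|$. For $j=1$, consider a feasible point with smallest slack $\varepsilon$. Lowering $v_1$ or raising $v_2$ by $\varepsilon$ activates that constraint and keeps feasibility.

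For $j=2$, suppose that two slacks are at most $\varepsilon$ at a feasible point near the origin. If one of them belongs to $g_1$, then $\|(v_1,v_2)\|=O(\varepsilon)$, and we set $v_1=v_2=0$. Otherwise $|v_2|\le\varepsilon$ and $|uv_1|\le\varepsilon$. We then reach $\Omega_2$ by setting to zero $v_2$ and whichever of $u,v_1$ is smaller in modulus. Arguing as in Remark 4.1, we conclude that (10) holds for $j=0,1,3$, and that near the origin

$$\operatorname{dist}(x,\Omega_2)\le\kappa\operatorname{dist}(g(x),K_2)^{1/2}.$$

Now take $\bar\lambda^k=0$, $\gamma=2$, $r=1/4$, $\rho_1=\rho_2=1$, and $\rho_{k+1}=2\rho_k$ for $k\ge2$. Let

$$x^k=\big(0,\ \rho_k^{-1/2},\ 1/(2\rho_k)\big).$$

Then $\lambda^k=(0,\frac12,\frac12)$ and $\nabla_x\mathcal L(x^k,\lambda^k)=0$. With $V=DR(z^k)$, the matrix of the form in (6) is $\operatorname{diag}(0,0,2\rho_k)\succeq0$. The residual in step 3 is proportional to $1/\rho_k$, so that test fails for every $k\ge2$, in agreement with the choice of $\rho_k$. Thus $\{x^k\}$ is a run of SALM converging to the origin.

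However, $d=(1,0,0)$ belongs to $\mathscr C^W(0)$, and $Q_\lambda(d)=-2$ for every multiplier. So WSOC fails.

## 6 Final Remarks

We have shown that finitely many error bounds give second-order stationarity of the feasible accumulation points of SALM, over any closed convex set that is $C^2$-cone reducible at each point. In NLP, the improvement comes from using only subsets of the feasible set. Strong-EB also restricts how constraint surfaces meet outside it, as Example 5.1 illustrates. For curved cones, the same bounds control the curvature near the deeper strata, through Lemma 3.2 and Proposition 4.2.

Feasibility of the accumulation point remains an assumption, as in [4]. Also, stratified-EB is sufficient but not necessary (Remark 4.2), and we have not determined the weakest condition for reducible sets. Condition (13), which covers both the error bound and the constant rank arguments, is a natural starting point for that question.

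## References

1. Andreani, R., Behling, R., Haeser, G., Silva, P.J.S.: On second-order optimality conditions in nonlinear optimization. Optim. Methods Softw. **32**, 22–38 (2017)
2. Andreani, R., Birgin, E.G., Martínez, J.M., Schuverdt, M.L.: Second-order negative-curvature methods for box-constrained and general constrained optimization. Comput. Optim. Appl. **45**, 209–236 (2010)
3. Andreani, R., Haeser, G., da Rosa, M., Silveira, T.P.: Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373 (2026)
4. Andreani, R., Haeser, G., Prado, R.W., Schuverdt, M.L., Secchin, L.D.: Global convergence of a second-order augmented Lagrangian method under an error bound condition. J. Optim. Theory Appl. **206**, 54 (2025)
5. Andreani, R., Haeser, G., Prado, R.W., Secchin, L.D.: Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Optimization Online (2025, revised 2026). https://optimization-online.org/?p=31199
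6. Andreani, R., Haeser, G., Ramos, A., Silva, P.J.S.: A second-order sequential optimality condition associated to the convergence of optimization algorithms. IMA J. Numer. Anal. **37**, 1902–1929 (2017)
7. Andreani, R., Martínez, J.M., Schuverdt, M.L.: On second-order optimality conditions for nonlinear programming. Optimization **56**, 529–542 (2007)
8. Bao, C., Ding, C., Feng, F., Li, J.: Stratification for nonlinear semidefinite programming. arXiv:2601.08362 (2026)
9. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
10. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
11. Fukuda, E.H., Haeser, G., Mito, L.M.: On the weak second-order optimality condition for nonlinear semidefinite and second-order cone programming. arXiv:2208.03076 (2022)
12. Fukuda, E.H., Okabe, K.: A second-order sequential optimality condition for nonlinear second-order cone programming problems. arXiv:2310.01971 (2023)
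13. Gfrerer, H.: First order and second order characterizations of metric subregularity and calmness of constraint set mappings. SIAM J. Optim. **21**, 1439–1474 (2011)
14. Hiriart-Urruty, J.-B., Strodiot, J.-J., Nguyen, V.H.: Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data. Appl. Math. Optim. **11**, 43–56 (1984)
15. Kanzow, C., Krüger, J.: Convergence of the safeguarded augmented Lagrangian method under the Polyak-Łojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567 (2026)
16. Kanzow, C., Steck, D.: Improved local convergence results for augmented Lagrangian methods in $C^2$-cone reducible constrained optimization. Math. Program. **177**, 425–438 (2019)
17. Li, H., Yamakawa, Y., Fukuda, E.H.: Second-order sequential optimality conditions for nonlinear semidefinite optimization problems. arXiv:2507.21495 (2025)
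18. Mostowski, T.: Lipschitz equisingularity. Dissertationes Math. **243** (1985)
19. Parusiński, A.: Lipschitz stratification of subanalytic sets. Ann. Sci. École Norm. Sup. **27**, 661–696 (1994)
20. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
21. Yamakawa, Y.: A twice continuously differentiable penalty function for nonlinear semidefinite programming problems and its application. arXiv:2509.19919 (2025)
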